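\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\al}{{\pmb\alpha}}
\newcommand{\ps}{{\pmb\psi}}
\newcommand{\ab}{\bar\alpha}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{The Exact Consistency Region of Regularized Multivariate Functional PCA for a Class of Gaussian Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized multivariate functional principal component analysis (ReMFPCA) gives each variable its own smoothing parameter $\alpha_j$. Any fixed component is estimated consistently when these parameters tend to zero. We determine exactly which deterministic, vanishing parameter vectors remain consistent for each of the first $K=o(n^{1/4})$ components. The data are $n$ fully observed Gaussian diffusions with gradient drift and distinct volatilities $\sigma_j$, subject to coupling and separation conditions, and the volatility ratios are rational or badly approximable. Consistency holds if and only if $\max_j\alpha_j=o(K^{-32/7})$ and the numbers $\sigma_j^4\alpha_j(1-4\sqrt2\,\alpha_j^{1/4})$ agree to within $o(K^{-6})$. The threshold is therefore $K^{-6}$ for a common parameter, $K^{-24/5}$ for the best fixed proportions, and $K^{-32/7}$ along an explicit tuning curve, which no vector improves on. For a single variable, $\alpha=o(K^{-4})$ suffices.
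\end{abstract}

\section{Introduction}
Functional principal components (PCs) are often smoothed before they are interpreted. A standard device, due to \citet{silverman}, places a roughness penalty in the norm under which the PCs are orthonormal. For one functional variable, error bounds and asymptotic theory for this estimator were developed by \citet{qi} and \citet{lakraj}.

Multivariate functional PCA (MFPCA) looks for modes of variation that several variables share \citep{happ}. \citet{haghbin} extended Silverman's device to this setting under the name ReMFPCA, with one smoothing parameter per variable. Their Theorem 4.2 states that a PC of fixed index is estimated consistently whenever all the parameters tend to zero. They also identify the search over this vector as the main cost of the method, and \citet{zhao} have since proposed faster selection criteria. The consistency theorem treats all vanishing vectors alike. It does not say how much smoothing is permissible when many PCs are wanted, or whether a vector achieves anything that a single number cannot.

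Sharp rates for PCs of growing index are available under a polynomial gap condition, which reads $\lambda_k-\lambda_{k+1}\ge ck^{-3}$ for eigenvalues of order $k^{-2}$ \citep{hall,yan}. Those results do not treat the penalized norm. Their gap condition also fails in the multivariate models below, because eigenvalues that originate in different variables come close together.

In this paper we find the exact extent to which the consistency theorem of \citet{haghbin} holds for the first $K=o(n^{1/4})$ PCs. We work with the Gaussian diffusions described by assumptions B1--B4 of Section \ref{model}. The simplest is a pair of Brownian motions with volatilities $1$ and $2$ and correlated starting values. For deterministic parameters tending to zero, the necessary and sufficient condition is
\[
\max_j\alpha_j=o(K^{-32/7}),\qquad \max_{j,l}|b_j-b_l|=o(K^{-6}),\qquad b_j:=\sigma_j^4\alpha_j\bigl(1-4\sqrt2\,\alpha_j^{1/4}\bigr).
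\]
In this class, a vector permits polynomially more smoothing than a common parameter. To obtain the extra smoothing, the vector must stay close to one explicit curve. No vector reaches the level $K^{-4}$ that is available for a single variable.

The proof uses several classical ideas. The separation of interleaved eigenvalue progressions is known to depend on their arithmetic; see \citet{lunyov} for Dirac-type systems. The mixing of nearly tied levels goes back to \citet{vonneumann}. Boundary layers in singularly perturbed eigenvalue problems were studied by \citet{vishik}, and boundary effects of spline smoothing by \citet{rice}. Sampling error is handled by an inequality of \citet{wahl}. What we add is an expansion of the penalized spectrum through its second boundary term, and the consistency region that follows from it. Tuning can equalize the first boundary term across variables, but cannot equalize the second at the same time.

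Section \ref{notation} fixes the notation and Section \ref{model} describes the model. The main results are in Section \ref{main}, and their consequences for tuning are in Section \ref{tuning}. Section \ref{example} works out an example, and Section \ref{conclusion} concludes. All proofs are in the appendix.

\section{Preliminary Notations}\label{notation}
Let $\HH=L^2([0,1])^p$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $W^r$ be the $L^2$ Sobolev space of order $r$ on $[0,1]$, and let $\mathcal Q$ be the self-adjoint operator of the form $\int(f'')^2$ on $W^2$. Thus $\mathcal Qf=f''''$, with $f''=f'''=0$ at both endpoints. For $\al\in[0,\infty)^p$, put $\ab=\max_j\alpha_j$ and define the half-smoothing operator
\[
\cS_\al=\diag\bigl((I+\alpha_1\mathcal Q)^{-1/2},\ldots,(I+\alpha_p\mathcal Q)^{-1/2}\bigr).
\]
It is an injective self-adjoint contraction that fixes constants, and it tends strongly to $I$ as $\ab\to0$.

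We observe $n$ independent copies of a random element $\pmb X$ of $\HH$. Its covariance operator $\cC$ has eigenpairs $(\lambda_k,\ps_k)$ in decreasing order, and $\widehat\cC$ is the centered sample covariance with divisor $n-1$. ReMFPCA successively maximizes the variance of $\langle\pmb X,\pmb\varphi\rangle$ under orthonormality for the squared norm $\|\pmb\varphi\|^2+\sum_j\alpha_j\int(\varphi_j'')^2$. By Lemma 4.2 of \citet{haghbin}, its solutions are
\[
\ps_k^{[\al]}=\cS_\al\pmb u_k,
\]
where $\pmb u_k$ is the $k$-th unit eigenfunction of $\cS_\al\cC\cS_\al$. We use this formula as the definition, also when some $\alpha_j$ vanish. We write $\nu_k^{[\al]}$ for the \emph{reciprocal} of the corresponding eigenvalue, so that $\nu_k^{[0]}=1/\lambda_k$. Replacing $\cC$ by $\widehat\cC$ gives the estimator $\hat\ps_k^{[\al]}$.

Let $\ell(\pmb f,\pmb g)$ be the squared sine of the angle between $\pmb f$ and $\pmb g$. This is the squared operator distance between the associated projections. We study
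\[
\Bias(\al,K)=\max_{k\le K}\ell(\ps_k^{[\al]},\ps_k),\qquad
\Risk_n(\al,K)=\max_{k\le K}E\,\ell(\hat\ps_k^{[\al]},\ps_k).
\]
Throughout, $\al$, $K$ and $k$ are deterministic sequences indexed by $n$. The letters $c$ and $C$ denote positive constants that do not depend on $n$. Finally, $e_0=1$ and $e_m(t)=\sqrt2\cos(\pi mt)$ for $m\ge1$, and $\pmb e_{j,m}\in\HH$ has $e_m$ in position $j$ and zero elsewhere.

\section{The Diffusion Model}\label{model}
We use the following assumptions.
\begin{itemize}
\item[B1.] Up to a mean function, $\pmb X$ solves
\[
d\pmb X(t)=-\Sigma A(t)\pmb X(t)\,dt+\Sigma^{1/2}d\pmb W(t),\qquad \pmb X(0)\sim N(0,V).
\]
Here $\pmb W$ is a standard Brownian motion independent of $\pmb X(0)$, $V$ is positive definite, $A(t)$ is symmetric and continuously differentiable, and $\Sigma=\diag(\sigma_1^2,\ldots,\sigma_p^2)$ with distinct $\sigma_j>0$.
\item[B2.] The variables are coupled: $|(V^{-1}-A(0))_{jl}|\ne|A_{jl}(1)|$ for all $j\ne l$.
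\item[B3.] The eigenvalues are separated: $\inf_k(1/\lambda_{k+1}-1/\lambda_k)>0$.
\item[B4.] Each ratio $\sigma_l/\sigma_j$ is rational or badly approximable. The latter means that its continued fraction has bounded partial quotients.
\end{itemize}
For given $A$, assumption B2 holds for almost every $V$. Under B1 and B3 the covariance kernel is continuous, the eigenfunctions have components in $W^2$, and the eigenvalues are simple. These are the assumptions of \citet{haghbin}. For bivariate data, B3 asks no more than they do.

\begin{lemma}\label{separation}
Assume B1 and B2, and let all $\lambda_k$ be simple. If $p\le2$, then B3 holds. If the $\sigma_j^2$ are distinct primes, then B3 and B4 hold for every $p$.
\end{lemma}

Under B1, $\pmb X$ is a one-to-one linear image of $(\pmb X(0),\pmb W)$. Its Cameron--Martin space is therefore $(W^1)^p$, with squared norm
\[
\pmb g(0)^\top V^{-1}\pmb g(0)+\int_0^1|\Sigma^{-1/2}(\pmb g'+\Sigma A\pmb g)|^2=\mathcal E(\pmb g)+\mathcal B(\pmb g,\pmb g).
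\]
The right side comes from integration by parts. In it, $\mathcal E(\pmb g)=\sum_j\sigma_j^{-2}\int(g_j')^2$ and, with $U=A\Sigma A-A'$,
\[
\mathcal B(\pmb f,\pmb g)=\pmb f(0)^\top(V^{-1}-A(0))\pmb g(0)+\pmb f(1)^\top A(1)\pmb g(1)+\int_0^1\pmb f^\top U\pmb g.
\]
Note that $|\mathcal B(\pmb f,\pmb g)|\le C\|\pmb f\|_\infty\|\pmb g\|_\infty$. Since $\cS_\al$ is injective, it maps this space isometrically onto the Cameron--Martin space of $\cS_\al\pmb X$. Hence $(\nu_k^{[\al]},\pmb u_k)$ are the eigenpairs of the closed form
\begin{equation}\label{form}
\pmb u=\cS_\al\pmb g\ \longmapsto\ \mathcal E(\pmb g)+\mathcal B(\pmb g,\pmb g),\qquad \pmb g\in(W^1)^p.
\end{equation}

\section{The Regularized Components}\label{main}
\subsection{Effect of the Penalty on One Variable}
Deleting $\mathcal B$ from \eqref{form} leaves a form that splits over the variables. It is closed and has discrete spectrum, because $\mathcal E(\pmb g)+\|\cS_\al\pmb g\|^2$ is equivalent to the squared $W^1$ norm by Poincar\'e's inequality. We call its eigenfunctions \emph{modes} and its eigenvalues \emph{levels}.

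Variable $j$ has levels $0=\zeta_{j,0}^{[\al]}<\zeta_{j,1}^{[\al]}\le\cdots$ and orthonormal modes $\cS_\al\pmb g_{j,m}$. Without smoothing, $\zeta_{j,m}^{[0]}=(\pi m/\sigma_j)^2$ and $\pmb g_{j,m}=\pmb e_{j,m}$. Define
\[
b_j=\sigma_j^4\alpha_j\bigl(1-4\sqrt2\,\alpha_j^{1/4}\bigr),\qquad r_j=\sqrt2\,\sigma_j^6\alpha_j^{7/4}.
\]

\begin{lemma}\label{scalar}
We always have $\zeta_{j,m}^{[\al]}\ge\zeta_{j,m}^{[0]}$. There is $x_0>0$ such that the following hold uniformly for $m\ge1$ with $m\alpha_j^{1/4}\le x_0$. With $\zeta=\zeta_{j,m}^{[0]}$,
\begin{equation}\label{expansion}
\zeta_{j,m}^{[\al]}=\zeta+b_j\zeta^3-r_j\zeta^4+O(\alpha_j^{9/4}\zeta^5).
\end{equation}
Moreover, for a suitable sign of $\pmb g_{j,m}$,
\begin{gather}
(\zeta_{j,m}^{[\al]})^{1/2}-(\zeta_{j,m-1}^{[\al]})^{1/2}\ge c,\label{spacing}\\
\|\pmb g_{j,m}-\pmb e_{j,m}\|_\infty+\|\cS_\al^2\pmb g_{j,m}-\pmb e_{j,m}\|_\infty\le Cm^2\alpha_j^{1/2},\label{shape}\\
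\sup_t\sum_{i>m}|\pmb g_{j,i}(t)|^2/\zeta_{j,i}^{[\al]}\le C/m.\label{tail}
\end{gather}
\end{lemma}

The part $\sigma_j^4\alpha_j\zeta^3$ of \eqref{expansion} comes from the interior of $[0,1]$. The terms of order $\alpha_j^{5/4}$ and $\alpha_j^{7/4}$ come from the endpoints.

\subsection{Interaction Between Variables}
List the levels of all variables as $\zeta_{(1)}^{[\al]}\le\zeta_{(2)}^{[\al]}\le\cdots$. Suppose that $k\to\infty$ and $\ab k^4\to0$, and put $z=\zeta_{(k)}^{[\al]}$, which is of order $k^2$. By \eqref{spacing}, every subsequence has a further subsequence along which there are a fixed nonempty set $J\subset\{1,\ldots,p\}$ and integers $m_j$ of fixed parity such that
\[
\zeta_{j,m_j}^{[\al]}-z\to d_j\in\mathbb R\qquad(j\in J),
\]
while the distance from $z$ to all other levels tends to infinity.

We call these $|J|$ modes the \emph{cluster of $k$ at $\al$}. Let $q$ be the number of other levels below $z$, so that $q<k\le q+|J|$. The \emph{cluster matrix} is the $J\times J$ matrix $N=B+\diag(d_j)$, where
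\[
B_{jl}=2(V^{-1}-A(0))_{jl}+2(-1)^{m_j+m_l}A_{jl}(1)+1_{\{j=l\}}\int_0^1U_{jj}.
\]
Under B2, every off-diagonal entry of $N$ is nonzero.

\begin{lemma}\label{cluster}
Assume B1 and the setting above. Let $\gamma_1\le\cdots\le\gamma_{|J|}$ be the eigenvalues of $N$. Along a further subsequence, there are corresponding orthonormal eigenvectors $a_i=(a_{ij})_{j\in J}$ such that
\[
\nu_{q+i}^{[\al]}-z\to\gamma_i,\qquad
\Bigl\|\ps_{q+i}^{[\al]}-\sum_{j\in J}a_{ij}\pmb e_{j,m_j}\Bigr\|\to0\qquad(1\le i\le|J|).
\]
In addition, $\nu_q^{[\al]}-z\to-\infty$ and $\nu_{q+|J|+1}^{[\al]}-z\to\infty$.
\end{lemma}

The next lemma compares the clusters with and without smoothing. Put
\[
\Delta(\al)=\max_{j,l}|b_j-b_l|,\qquad \Xi(\al,k)=\Delta(\al)k^6+\ab^{7/4}k^8.
\]

\begin{lemma}\label{compare}
Assume B1. Let $k\to\infty$ with $\Xi(\al,k)$ bounded, and let the cluster of $k$ at $0$ have data $z,J,(m_j),q,N$. Along a further subsequence, the cluster of $k$ at $\al$ has the same $J$, $(m_j)$ and $q$. Up to adding a multiple of the identity, its matrix is $N+\diag(\tau_j)$, where
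\[
\tau_j=\lim\bigl\{(b_j-b_1)z^3-r_jz^4\bigr\},\qquad |\tau_j|\le C\limsup\Xi(\al,k).
\]
The constant $C$ depends only on $\Sigma$.
\end{lemma}

\begin{lemma}\label{sampling}
Assume B1. Let $k\to\infty$, $\ab k^4\to0$ and $k^4/n\to0$. If $\min_{i\ne k}|\nu_i^{[\al]}-\nu_k^{[\al]}|$ is eventually bounded away from zero, then $E\,\ell(\hat\ps_k^{[\al]},\ps_k^{[\al]})\to0$.
\end{lemma}

\subsection{The Consistency Region}
We first record the benchmark for a single variable.

\begin{theorem}\label{uni}
Let $p=1$, and assume B1 and B3. If $\alpha K^4\to0$, then $\Bias(\alpha,K)\to0$. If also $K^4/n\to0$, then $\Risk_n(\alpha,K)\to0$.
\end{theorem}

Our main result shows that several variables tolerate strictly less smoothing.

\begin{theorem}\label{region}
Let $p\ge2$, assume B1--B4, and let $\ab\to0$. Then $\Bias(\al,K)\to0$ if and only if
\begin{equation}\label{condition}
\Delta(\al)K^6\to0\qquad\text{and}\qquad\ab K^{32/7}\to0.
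\end{equation}
If $K^4/n\to0$, then \eqref{condition} is also necessary and sufficient for $\Risk_n(\al,K)\to0$. Both sufficiency statements hold without B4.
\end{theorem}

Assumption B4 provides near ties at every scale. For bivariate data, the obstruction is present at infinitely many scales whatever the volatility ratio.

\begin{theorem}\label{anyratio}
Let $p=2$ and assume B1--B3. There is an infinite set $\mathcal K\subset\mathbb N$ with the following property. If $K\to\infty$ within $\mathcal K$ and $\ab K^4\to0$, then $\Bias(\al,K)\to0$ if and only if \eqref{condition} holds.
\end{theorem}

\section{Tuning Strategy}\label{tuning}
Theorem \ref{region} ranks the ways of tying the $p$ parameters to one overall level $a$.

\begin{corollary}\label{rules}
Let $p\ge2$, assume B1--B4, and let $a\to0$ and $K^4/n\to0$.
\begin{itemize}
\item[(i)] Let $\alpha_j=aw_j$, where the $w_j\ge0$ are fixed and the numbers $\sigma_j^4w_j$ are not all equal. This includes a common parameter. Then $\Risk_n(\al,K)\to0$ if and only if $aK^6\to0$.
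\item[(ii)] Let $\alpha_j=a\sigma_j^{-4}$. Then $\Risk_n(\al,K)\to0$ if and only if $aK^{24/5}\to0$.
\item[(iii)] Let
\begin{equation}\label{curve}
\alpha_j=\frac{a}{\sigma_j^4}\Bigl(1+\frac{4\sqrt2\,a^{1/4}}{\sigma_j}\Bigr).
\end{equation}
Then $\Risk_n(\al,K)\to0$ if and only if $aK^{32/7}\to0$.
\end{itemize}
In particular, whenever some vanishing vector $\al$ is consistent for the first $K$ PCs, so is \eqref{curve} with $a=\ab$.
\end{corollary}

Rule \eqref{curve} does not involve $A$ or $V$. It needs only $\sigma_j^2$, which is the quadratic variation of $X_j$ and is determined by a fully observed curve when the mean is smooth. As far as consistency is concerned, the search over $p$ parameters can therefore be replaced by a search along one curve.

\section{A Bivariate Example}\label{example}
Let $X_1=\xi_1+W_1$ and $X_2=\xi_2+2W_2$. The intercepts are jointly normal with unit variances and correlation $\varrho$, where $0<|\varrho|<1$, and they are independent of $\pmb W$.

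\begin{proposition}\label{prop}
This model satisfies B1--B4. As $m\to\infty$, the PCs $\ps_{3m+1}$ and $\ps_{3m+2}$ equal
\[
(\cos\pi mt,\ \pm\cos2\pi mt)+o(1)
\]
in $\HH$, up to order and sign. Let $\al=(a,a)$ with $am^6\to\infty$ and $am^4\to0$. Then
\[
\liminf\ell(\ps_k^{[\al]},\ps_k)\ge\tfrac12\qquad\text{for }k=3m+1\text{ and }k=3m+2.
\]
If also $am^5\to0$, these two regularized PCs equal $\pm\pmb e_{1,m}+o(1)$ and $\pm\pmb e_{2,2m}+o(1)$.
\end{proposition}

Thus two thirds of the high-order PCs load equally on both variables. A common parameter with $m^{-6}\ll a\ll m^{-5}$ turns each such PC into a pattern in one variable alone. The same amount of smoothing is harmless for either variable separately, by Theorem \ref{uni}. It is also harmless jointly when it is distributed according to \eqref{curve}.

\section{Conclusion}\label{conclusion}
Under B1--B4, we have described all vanishing deterministic smoothing vectors for which ReMFPCA recovers each of the first $K=o(n^{1/4})$ PCs. The penalty moves the levels of different variables by different amounts, and this rotates the PCs that the variables share. Tuning can align the cubic terms in \eqref{expansion}. The quartic terms are then unequal, and they set the limit $K^{-32/7}$.

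The results concern individual PCs of fully observed curves. They give no lower bound for principal subspaces, which are insensitive to rotations within a cluster. Noisy discrete observations, non-gradient drifts and parameters selected by cross-validation are not covered.

\appendix
\section*{Appendix}
\section{Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
Lemmas \ref{scalar}--\ref{sampling} use only B1, and we prove them first.

\begin{proof}[Proof of Lemma \ref{scalar}]
We drop $j$ and write $\zeta_m=\zeta_{j,m}^{[\al]}$, $h=\alpha^{1/4}$, $y=\pi mh$ and $\cS=(I+\alpha\mathcal Q)^{-1/2}$. The case $h=0$ is immediate, so let $h>0$.

\medskip\noindent\textit{Rough location.}
We have $\|\cS g\|\le\|g\|$ for all $g$. For $g$ in the span of $e_0,\ldots,e_m$,
\[
\|g\|^2\le\|\cS g\|\,\|\cS^{-1}g\|\le(1+y^4)^{1/2}\|\cS g\|\,\|g\|.
\]
The min--max principle gives
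\begin{equation}\label{rough}
(\pi m)^2\le\sigma^2\zeta_m\le(\pi m)^2(1+y^4).
\end{equation}
It also shows that $\zeta_m$ is continuous in $h>0$, since multiplying $\alpha$ by $s\ge1$ changes $\|\cS g\|^2$ by a factor in $[1/s,1]$.

Define $\kappa>0$ by $\kappa^2(1+h^4\kappa^4)=\sigma^2\zeta_m$, and put $x=h\kappa$. For small $x_0$, \eqref{rough} gives $\pi m/2\le\kappa\le\pi m$. For fixed $m$, it gives $\kappa\to\pi m$ as $h\to0$.

\medskip\noindent\textit{The differential equation.}
Let $\cS g$ be a mode of level $\zeta_m$, and put $\varphi=\cS^2g$. Then
\[
-g''=\sigma^2\zeta_m\varphi,\qquad g=\varphi+h^4\varphi'''',\qquad g'=\varphi''=\varphi'''=0\ \text{ at }0\text{ and }1.
\]
The function $e^{wt/h}$ solves the resulting sixth-order equation if and only if
\[
0=w^6+w^2+x^2(1+x^4)=(w^2+x^2)(w^4-x^2w^2+1+x^4).
\]
The roots are $\pm ix$, $\pm\rho$ and $\pm\bar\rho$, where $\rho\to e^{i\pi/4}$ as $x\to0$. Put $s_1=\rho+\bar\rho$ and $s_2=|\rho|^2$. Then
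\[
s_2=(1+x^4)^{1/2},\qquad s_1^2=x^2+2s_2.
\]
For some $a_0\ge0$, $\theta\in\mathbb R$ and $\chi,\tilde\chi\in\mathbb C$,
\[
\varphi(t)=a_0\cos(\kappa t-\theta)+2\re(\chi e^{-\rho t/h})+2\re(\tilde\chi e^{-\rho(1-t)/h}).
\]
Let $M_i=2\re(\chi\rho^i)$ and $\epsilon=e^{-1/(2h)}$. The conditions $\varphi''(0)=\varphi'''(0)=0$ read
\begin{equation}\label{moments}
M_2=a_0x^2\cos\theta+O(\epsilon|\tilde\chi|),\qquad M_3=-a_0x^3\sin\theta+O(\epsilon|\tilde\chi|).
\end{equation}
The conditions at $1$ are the same, with $\chi$ and $\tilde\chi$ exchanged and $\theta$ replaced by $\kappa-\theta$. The real-linear map $\chi\mapsto(M_2,M_3)$ has a uniformly bounded inverse, because $\rho$ stays away from the real axis. Hence $|\chi|+|\tilde\chi|\le Ca_0x^2$ for small $x_0$. In particular $a_0\ne0$, and we rescale so that $a_0=1$.

\medskip\noindent\textit{The phase shift.}
A term $e^{wt/h}$ of $\varphi$ contributes $-\sigma^2\zeta_mh^2w^{-2}e^{wt/h}$ to $g$. The condition $g'(0)=0$ therefore becomes
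\[
\sin\theta+xM_{-1}=O(\epsilon).
\]
From $\bar\rho^2=s_1\bar\rho-s_2$ and $\bar\rho=s_1-\rho$, we get
\[
s_2^3\rho^{-3}=\bar\rho^3=s_1x^2-(x^2+s_2)\rho.
\]
Multiplying by $\chi\rho^2$ and taking real parts gives $s_2^3M_{-1}=s_1x^2M_2-(x^2+s_2)M_3$. Together with \eqref{moments}, this yields $\sin(\theta+\delta(x))=O(\epsilon)$, where
\begin{equation}\label{phase}
\delta(x)=\arctan\frac{s_1x^5}{s_2^3+x^4(x^2+s_2)}=\sqrt2\,x^5+\frac{\sqrt2}{4}x^7+O(x^9).
\end{equation}
The other endpoint gives $\sin(\kappa-\theta+\delta(x))=O(\epsilon)$. Thus $\kappa+2\delta(x)$ lies within $C\epsilon<1$ of $\pi\mathbb Z$. For fixed $m$, this quantity is continuous in $h\in(0,x_0/m]$ and tends to $\pi m$ as $h\to0$. Consequently,
\begin{equation}\label{quant}
\kappa+2\delta(x)=\pi m+O(\epsilon).
\end{equation}

\medskip\noindent\textit{Proof of \eqref{expansion}.}
Since $\epsilon\le Ch^9\le Cy^9$, equation \eqref{quant} gives $x=y-2h\delta(y)+O(hy^9)$. Therefore
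\begin{align*}
h^2\sigma^2\zeta_m=x^2+x^6&=y^2+y^6-4hy\delta(y)+O(hy^{10})\\
&=y^2+(1-4\sqrt2\,h)y^6-\sqrt2\,hy^8+O(hy^{10}).
\end{align*}
Substituting $y^2=h^2\sigma^2\zeta$ proves \eqref{expansion}.

\medskip\noindent\textit{Proof of \eqref{spacing} and \eqref{shape}.}
By \eqref{quant}, $\kappa=\pi m+O(y^5)$. The map $\kappa\mapsto\kappa(1+h^4\kappa^4)^{1/2}$ has derivative at least one, which proves \eqref{spacing}. We also have $\theta=O(y^5)$ modulo $\pi$ and $|\chi|+|\tilde\chi|=O(y^2)$. After a common change of sign, both $\varphi$ and $g=\varphi+h^4\varphi''''$ equal $\cos(\pi mt)+O(y^2)$ uniformly. Normalizing by $\|\cS g\|^2=\langle\varphi,g\rangle=\frac12+O(y^2)$ proves \eqref{shape}.

\medskip\noindent\textit{Proof of \eqref{tail}.}
The zeroth mode is constant and $\cS1=1$. So the functions $g_i/\sqrt{\zeta_i}$, $i\ge1$, form an orthonormal basis of the mean-zero subspace of $W^1$ for the inner product $\sigma^{-2}\int f'g'$. By Parseval's identity, $\sum_{i\ge1}g_i(t)^2/\zeta_i$ is the squared norm of evaluation at $t$ on that subspace. It does not depend on $\alpha$.

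By \eqref{shape} and \eqref{rough}, each term with $i\le m$ differs from its value at $\alpha=0$ by $O(h^2)$. The tail at $\alpha=0$ is $O(1/m)$. Hence the tail at $\alpha$ is $O(1/m+mh^2)=O(1/m)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cluster}]
Index the modes outside the cluster by $\iota$, with levels $\zeta_\iota$, and put
\[
\eta=\sup_t\sum_\iota\frac{|\pmb g_\iota(t)|^2}{|\zeta_\iota-z|}.
\]
We claim that $\eta\to0$. Choose $m_*$ of order $k$ so that all levels with $m>m_*$ exceed $2z$. By \eqref{tail}, they contribute $O(1/k)$. For $m\le m_*$, the functions $\pmb g_{j,m}$ are uniformly bounded by \eqref{shape}. In each variable, the nearest non-cluster level on either side of $z$ contributes $o(1)$. The remaining ones contribute $O(k^{-1}\log k)$ by \eqref{spacing}. This proves the claim.

Write an element of the form domain as $\pmb u=\pmb v+\pmb w$. Here $\pmb v$ is a combination of the cluster modes with coefficient vector $v$, and $\pmb w=\sum_\iota w_\iota\cS_\al\pmb g_\iota$. Put $T=\sum_\iota|\zeta_\iota-z|w_\iota^2$. The series $\sum_\iota w_\iota\pmb g_\iota$ converges in $(W^1)^p$, and hence uniformly. By \eqref{shape} and the Cauchy--Schwarz inequality,
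\begin{equation}\label{sup}
\|\cS_\al^{-1}\pmb v\|_\infty\le C|v|,\qquad\|\cS_\al^{-1}\pmb w\|_\infty\le\sqrt{\eta T}.
\end{equation}
Let $N_n$ be the $J\times J$ matrix with entries
\[
(\zeta_{j,m_j}^{[\al]}-z)1_{\{j=l\}}+\mathcal B(\pmb g_{j,m_j},\pmb g_{l,m_l}).
\]
Since $m_j\sim\sigma_j\sqrt z/\pi$ and the $\sigma_j$ are distinct, $|m_j-m_l|\to\infty$ for $j\ne l$. Then \eqref{shape} and the Riemann--Lebesgue lemma give $N_n\to N$.

By \eqref{sup}, the form \eqref{form} minus $z\|\pmb u\|^2$ lies between the two forms
\[
v^\top N_nv+\sum_\iota(\zeta_\iota-z)w_\iota^2\ \pm\ C\sqrt\eta\,(|v|^2+T).
\]
Both are block diagonal. Each has $q$ eigenvalues tending uniformly to $-\infty$, then $|J|$ eigenvalues tending to the $\gamma_i$, and all others tending uniformly to $+\infty$. The min--max principle proves the assertions about eigenvalues.

Now take $\pmb u=\pmb u_{q+i}$ and $\nu=\nu_{q+i}^{[\al]}$, so that $\nu-z$ is bounded. Test the eigenvalue equation against $\sum_\iota\operatorname{sign}(\zeta_\iota-z)w_\iota\cS_\al\pmb g_\iota$. Since $\min_\iota|\zeta_\iota-z|\to\infty$, \eqref{sup} gives, for large $n$,
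\[
T/2\le C(1+\sqrt{\eta T})\sqrt{\eta T}.
\]
Thus $T=O(\eta)$ and $\|\pmb w\|\to0$. Testing against the cluster modes gives $(N_n-(\nu-z)I)v\to0$. Along a subsequence, the $|J|$ coefficient vectors therefore converge to orthonormal eigenvectors $a_i$ of $N$. Applying the contraction $\cS_\al$ and using \eqref{shape} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{compare}]
Boundedness of $\Xi(\al,k)$ gives $\ab=O(k^{-32/7})$. Hence $\ab k^4\to0$ and $\ab^{9/4}k^{10}\to0$. Put $P(\zeta)=\zeta+b_1\zeta^3$. Then $P'\to1$ uniformly on every interval $[0,Ck^2]$.

Choose $m_*$ of order $k$ so that $\zeta_{j,m}^{[0]}\ge2z$ for all $j$ and $m>m_*$. Smoothing only raises these levels, whereas $P(z)\sim z$. For $m\le m_*$ and $\zeta=\zeta_{j,m}^{[0]}$, \eqref{expansion} gives, uniformly,
\[
\zeta_{j,m}^{[\al]}=P(\zeta)+(b_j-b_1)\zeta^3-r_j\zeta^4+o(1)=P(\zeta)+O(1).
\]
So each non-cluster level at $\al$ lies on the same side of $P(z)$ as its unsmoothed value does of $z$, and the least distance tends to infinity. Along a subsequence on which the $\tau_j$ exist, the cluster levels satisfy $\zeta_{j,m_j}^{[\al]}-P(z)\to d_j+\tau_j$. The matrix $B$ is unchanged. The bound on $\tau_j$ follows from $z\le Ck^2$.
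\end{proof}

\begin{proof}[Proof of Lemma \ref{sampling}]
Write $\nu_i=\nu_i^{[\al]}$ and $\mu_i=1/\nu_i$. We first show that
\begin{equation}\label{gapsum}
\sum_{i\ne k}|\nu_i-\nu_k|^{-1}=O(1).
\end{equation}
For each fixed $L$, the differences $\nu_i-\zeta_{(i)}^{[\al]}$ are bounded uniformly in $i\le Lk$. Otherwise they would diverge along some sequence of indices. For indices tending to infinity this contradicts Lemma \ref{cluster}. For bounded indices it contradicts \eqref{rough} and the norm convergence $\cS_\al\cC\cS_\al\to\cC$.

The same argument at $\al=0$ gives $\nu_i^{[0]}\ge ci^2$ for all $i$, and $\nu_i\ge\nu_i^{[0]}$ because $\cS_\al$ is a contraction. For large $L$, the indices $i>Lk$ thus contribute $O(1/k)$ to \eqref{gapsum}. Among the others, consider those that correspond to the nearest level of each variable on either side of $\zeta_{(k)}^{[\al]}$. There are at most $2p$ of them, and they contribute $O(1)$ by hypothesis. The rest contribute $O(k^{-1}\log k)$ by \eqref{spacing}. This proves \eqref{gapsum}.

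We use the following bound \citep[Theorem 1 and Remark 2]{wahl}. Let $\mathcal T$ and $\widehat{\mathcal T}$ be positive compact operators, and let $\mathcal T$ have eigenpairs $(\mu_i,\pmb u_i)$ with $\mu_k$ simple. Put $G_i=|\mu_i-\mu_k|$ for $i\ne k$, $G_k=\min_{i\ne k}G_i$, and $\mathcal D=\sum_iG_i^{-1/2}\pmb u_i\otimes\pmb u_i$. If $\omega=\|\mathcal D(\widehat{\mathcal T}-\mathcal T)\mathcal D\|\le1/4$, then the $k$-th eigenprojections differ by at most $16\omega$ in Hilbert--Schmidt norm.

Take $\mathcal T=\cS_\al\cC\cS_\al$ and $\widehat{\mathcal T}=\cS_\al\widehat\cC\cS_\al$. Then $\mathcal D\widehat{\mathcal T}\mathcal D$ is a Gaussian sample covariance with mean $\Gamma=\mathcal D\mathcal T\mathcal D$. Bounding the operator norm by the Hilbert--Schmidt norm gives
\[
E\omega^2\le\frac{(\tr\Gamma)^2+\tr\Gamma^2}{n-1}\le\frac{2(\tr\Gamma)^2}{n-1}.
\]
For $i\ne k$ we have $\mu_i/G_i=\nu_k/|\nu_i-\nu_k|$, and $\mu_k/G_k\le1+\max_{i\ne k}\mu_i/G_i$. So \eqref{gapsum} gives $\tr\Gamma=O(k^2)$, and $E\omega^2=O(k^4/n)\to0$.

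The $k$-th unit eigenfunction of $\widehat{\mathcal T}$ is therefore $\pm\pmb u_k+o_P(1)$. Applying $\cS_\al$ gives $\hat\ps_k^{[\al]}=\pm\ps_k^{[\al]}+o_P(1)$. Since $\|\ps_k^{[\al]}\|\to1$ by Lemma \ref{cluster}, and $\ell$ is bounded, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{separation}]
If B3 fails, then $\nu_{k+1}^{[0]}-\nu_k^{[0]}\to0$ along some $k\to\infty$. By Lemma \ref{cluster}, a cluster matrix at $0$ has a multiple eigenvalue. Its off-diagonal entries are nonzero, so $|J|\ge3$. This is impossible for $p\le2$.

Now let the $\sigma_j^2$ be distinct primes. Their volatility ratios are quadratic irrationals, so B4 holds. A cluster containing three variables $j,l,i$ gives infinitely many $m$ for which $m\vartheta$ and $m\vartheta'$ are both within $C/m$ of integers, where $\vartheta=\sigma_l/\sigma_j$ and $\vartheta'=\sigma_i/\sigma_j$. The numbers $1,\vartheta,\vartheta'$ are algebraic and linearly independent over $\mathbb Q$. For such numbers, the theorem of \citet{schmidt} allows only finitely many positive integers $m$ with
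\[
\operatorname{dist}(m\vartheta,\mathbb Z)\operatorname{dist}(m\vartheta',\mathbb Z)<m^{-3/2}.
\]
This is a contradiction.
\end{proof}

In the next two proofs, convergence of a maximum over $k\le K$ is checked along an arbitrary sequence of indices, and we pass to subsequences freely. Bounded indices cause no difficulty. Indeed, $\cS_\al\cC\cS_\al\to\cC$ in norm, $\|\widehat\cC-\cC\|\to0$ in probability, $\cS_\al\to I$ strongly, and the $\lambda_k$ are simple. We may therefore assume that $k\to\infty$.

\begin{proof}[Proof of Theorem \ref{uni}]
Both at $\alpha$ and at $0$, the cluster of $k$ is the single mode with $m=k-1$. By Lemma \ref{cluster}, both PCs equal $\pm e_{k-1}+o(1)$, and the gaps around $\nu_k^{[\alpha]}$ tend to infinity. Lemma \ref{sampling} gives the statement about the risk.
\end{proof}

\begin{proof}[Proof of Theorem \ref{region}]
Condition \eqref{condition} is equivalent to $\Xi(\al,K)\to0$. Let $c_0>0$ be the infimum in B3. By Lemma \ref{cluster}, the eigenvalues of every cluster matrix at $0$ are at least $c_0$ apart.

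\medskip\noindent\textit{Sufficiency.}
Let $k\le K$ and $k\to\infty$. Lemma \ref{compare} applies with all $\tau_j=0$. The two cluster matrices have the same ordered eigenvectors, and these are unique up to sign. The two clusters also have the same $q$. Hence $\ell(\ps_k^{[\al]},\ps_k)\to0$ by Lemma \ref{cluster}. That lemma also shows that the gaps around $\nu_k^{[\al]}$ are eventually at least $c_0/2$. When $K^4/n\to0$, Lemma \ref{sampling} then gives $E\,\ell(\hat\ps_k^{[\al]},\ps_k)\to0$.

\medskip\noindent\textit{The two coefficients cannot both be aligned.}
Put $\beta_j=\sigma_j\alpha_j^{1/4}$ and $\beta=\max_j\beta_j$. Then
\[
b_j=\beta_j^4-4\sqrt2\,\beta_j^5/\sigma_j,\qquad r_j=\sqrt2\,\beta_j^7/\sigma_j.
\]
For every $j$,
\[
0\le\beta^7-\beta_j^7\le\tfrac74\beta^3(\beta^4-\beta_j^4)\le C\beta^3(\Delta(\al)+\beta^5).
\]
Since $\sigma_1\ne\sigma_2$, it follows for small $\ab$ that $|r_1-r_2|\ge c\beta^7-C\beta^3\Delta(\al)$. If $k\ge1$ and $\ab k^4\le1$, then $\beta^3k^2\le C$, and so
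\begin{equation}\label{noalign}
\Xi(\al,k)\le C\max_{j,l}\bigl\{|b_j-b_l|k^6+|r_j-r_l|k^8\bigr\}.
\end{equation}

\medskip\noindent\textit{Necessity.}
Suppose that $\Xi(\al,K)\ge\xi>0$ along a subsequence. Define the real number $k_*\le K$ by $\Xi(\al,k_*)=\xi$. Since $\ab\to0$, we have $k_*\to\infty$, and hence $\ab k_*^4\to0$. Pass to a subsequence on which all $(b_j-b_l)k_*^6$ and $r_jk_*^8$ converge. By \eqref{noalign}, there are $j\ne l$ for which the polynomial
\[
D(s)=\lim\bigl\{(b_j-b_l)(sk_*^2)^3-(r_j-r_l)(sk_*^2)^4\bigr\}
\]
is not identically zero. For all small $s_0>0$, it has no root in $(0,s_0]$.

By B4, there is $c>0$ such that every interval $[cY,Y]$ with $Y$ large contains an integer $m$ satisfying $|m\sigma_l/\sigma_j-m'|\le1/m$ for some integer $m'$. For a rational ratio, take a multiple of its denominator. Otherwise take the denominator of a convergent, noting that consecutive denominators have bounded ratios. Such a pair has $|\zeta_{j,m}^{[0]}-\zeta_{l,m'}^{[0]}|\le C$. We can therefore choose these pairs so that, along a subsequence,
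\[
z:=\zeta_{j,m}^{[0]}\quad\text{satisfies}\quad z/k_*^2\to s\in(0,s_0].
\]
Let $k$ be the rank of this level at $0$. Then $k\to\infty$ and $k\le C\sqrt{s_0}\,k_*$, and the cluster of $k$ at $0$ contains both modes.

Apply Lemma \ref{compare}. If $s_0$ was fixed small enough, then eventually $k+p\le K$, and $\max_i|\tau_i|<c_0/4$. Thus $N$ and $N'=N+\diag(\tau_i)$ both have simple eigenvalues. Moreover, $\tau_j-\tau_l=D(s)\ne0$, so B2 gives
\[
(NN'-N'N)_{jl}=B_{jl}(\tau_l-\tau_j)\ne0.
\]
The matrices do not commute. Hence, for some $i$, their $i$-th eigenvectors are not parallel. By Lemma \ref{cluster}, $\ell(\ps_{q+i}^{[\al]},\ps_{q+i})$ has a positive limit along a subsequence. As $q+i\le K$, $\Bias(\al,K)$ does not tend to zero.

Finally, the gaps around $\nu_{q+i}^{[\al]}$ stay bounded away from zero, because $N'$ has simple eigenvalues. If $K^4/n\to0$, Lemma \ref{sampling} shows that $E\,\ell(\hat\ps_{q+i}^{[\al]},\ps_{q+i})$ has the same positive limit.
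\end{proof}

\begin{proof}[Proof of Theorem \ref{anyratio}]
Only necessity needs proof. By Dirichlet's approximation theorem, there are infinitely many pairs $(m_1,m_2)$ with $|\zeta_{1,m_1}^{[0]}-\zeta_{2,m_2}^{[0]}|\le C$. The doubled pairs satisfy the same bound with $4C$. For each pair, put $z=\zeta_{1,m_1}^{[0]}$ and let $K$ be the number of levels at $0$ not exceeding $5z$. Then $K^2$ is of order $z$. Let $\mathcal K$ be the set of these numbers.

Suppose that $\Bias(\al,K)\to0$, and let $k$ be the rank of $z$. Its cluster at $0$ consists of $(1,m_1)$ and $(2,m_2)$. Since $B_{12}\ne0$, the eigenvector $a$ of $N$ that describes $\ps_k$ has two nonzero entries.

Apply Lemma \ref{cluster} also at $\al$. The $\pmb e_{j,m}$ are orthonormal and $\ell(\ps_k^{[\al]},\ps_k)\to0$. So the cluster of $k$ at $\al$ has the same two labels, and $a$ is an eigenvector of its matrix $N'$. The diagonal matrix $N'-N$ then has an eigenvector with no zero entry, which makes it a multiple of the identity. This argument applies within every subsequence, so
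\[
(\zeta_{1,m_1}^{[\al]}-\zeta_{1,m_1}^{[0]})-(\zeta_{2,m_2}^{[\al]}-\zeta_{2,m_2}^{[0]})\to0.
\]
By \eqref{expansion} and $\ab K^4\to0$, this says that
\[
(b_1-b_2)z^3-(r_1-r_2)z^4=o\bigl(1+\Xi(\al,K)\bigr).
\]
The doubled pair gives the same relation with $4z$ in place of $z$. Solving the two relations shows that each of the two terms is $o(1+\Xi(\al,K))$. By \eqref{noalign}, $\Xi(\al,K)=o(1+\Xi(\al,K))$, and hence $\Xi(\al,K)\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rules}]
In all three cases $\ab$ is of exact order $a$. In (i), so is $\Delta(\al)$. In (ii), $b_j=a-4\sqrt2\,a^{5/4}/\sigma_j$, so $\Delta(\al)$ is of exact order $a^{5/4}$. In both cases the first condition in \eqref{condition} implies the second, since $6>24/5>32/7$.

In (iii), $b_j=a+O(a^{3/2})$, so $\Delta(\al)K^6=O((aK^4)^{3/2})$. Here the second condition implies the first. All assertions now follow from Theorem \ref{region}.
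\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
Assumptions B1, B2 and B4 hold with $A=0$. An eigenfunction of $\cC$ with eigenvalue $w^{-2}$ has components $a_j\cos(\sigma_jw(1-t))$ and satisfies $\ps'(0)=\Sigma V^{-1}\ps(0)$. A double eigenvalue would allow $(a_1,a_2)=(1,0)$. The second row of the boundary condition would then force $\cos w=0$, and the first would force $\sin w=0$. So the eigenvalues are simple, and Lemma \ref{separation} gives B3.

At $0$, the modes $(1,m)$ and $(2,2m)$ share the level $(\pi m)^2$, and exactly $3m$ levels lie below it. Their cluster matrix is $2V^{-1}$, whose eigenvalues are simple and whose eigenvectors are $(1,\pm1)/\sqrt2$. Lemma \ref{cluster} gives the stated form of the PCs.

For $\al=(a,a)$, \eqref{expansion} gives
\[
\zeta_{2,2m}^{[\al]}-\zeta_{1,m}^{[\al]}=(15+o(1))\,a(\pi m)^6\to\infty.
\]
No cluster at $\al$ contains both modes. By Lemma \ref{cluster}, $\|\ps_k^{[\al]}\|\to1$ and $\limsup|\langle\ps_k^{[\al]},\ps_k\rangle|\le1/\sqrt2$, which proves the lower bound.

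If $am^5\to0$, every level of size $O(m^2)$ moves by $o(m)$. The other unsmoothed levels are at distance at least $cm$ from $(\pi m)^2$. The two modes therefore have ranks $3m+1$ and $3m+2$ at $\al$, and each is a cluster by itself. Lemma \ref{cluster} gives the last assertion.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Haghbin et~al.(2023)]{haghbin}
Haghbin, H., Zhao, Y., and Maadooliat, M. (2023). Regularized multivariate functional principal component analysis. arXiv:2306.13980.

\bibitem[Hall and Horowitz(2007)]{hall}
Hall, P. and Horowitz, J.~L. (2007). Methodology and convergence rates for functional linear regression. \emph{Annals of Statistics}, 35:70--91.

\bibitem[Happ and Greven(2018)]{happ}
Happ, C. and Greven, S. (2018). Multivariate functional principal component analysis for data observed on different (dimensional) domains. \emph{Journal of the American Statistical Association}, 113:649--659.

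\bibitem[Lakraj and Ruymgaart(2017)]{lakraj}
Lakraj, G.~P. and Ruymgaart, F. (2017). Some asymptotic theory for Silverman's smoothed functional principal components in an abstract Hilbert space. \emph{Journal of Multivariate Analysis}, 155:122--132.

\bibitem[Lunyov and Malamud(2021)]{lunyov}
Lunyov, A.~A. and Malamud, M.~M. (2021). On transformation operators and Riesz basis property of root vectors system for $n\times n$ Dirac type operators. Application to the Timoshenko beam model. arXiv:2112.07248.

\bibitem[Qi and Zhao(2011)]{qi}
Qi, X. and Zhao, H. (2011). Some theoretical properties of Silverman's method for smoothed functional principal component analysis. \emph{Journal of Multivariate Analysis}, 102:741--767.

\bibitem[Rice and Rosenblatt(1983)]{rice}
Rice, J. and Rosenblatt, M. (1983). Smoothing splines: regression, derivatives and deconvolution. \emph{Annals of Statistics}, 11:141--156.

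\bibitem[Schmidt(1970)]{schmidt}
Schmidt, W.~M. (1970). Simultaneous approximation to algebraic numbers by rationals. \emph{Acta Mathematica}, 125:189--201.

\bibitem[Silverman(1996)]{silverman}
Silverman, B.~W. (1996). Smoothed functional principal components analysis by choice of norm. \emph{Annals of Statistics}, 24:1--24.

\bibitem[Vishik and Lyusternik(1957)]{vishik}
Vishik, M.~I. and Lyusternik, L.~A. (1957). Regular degeneration and boundary layer for linear differential equations with small parameter. \emph{Uspekhi Matematicheskikh Nauk}, 12(5):3--122.

\bibitem[von Neumann and Wigner(1929)]{vonneumann}
von Neumann, J. and Wigner, E. (1929). \"Uber das Verhalten von Eigenwerten bei adiabatischen Prozessen. \emph{Physikalische Zeitschrift}, 30:467--470.

\bibitem[Wahl(2019)]{wahl}
Wahl, M. (2019). On the perturbation series for eigenvalues and eigenprojections. arXiv:1910.08460.

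\bibitem[Yan and Yao(2026)]{yan}
Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

\bibitem[Zhao et~al.(2026)]{zhao}
Zhao, Y., Haghbin, H., Sanders, R., and Maadooliat, M. (2026). A functional SVD framework for regularized multivariate functional PCA with dual penalization. arXiv:2609.14815.
\end{thebibliography}
\end{document}
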